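\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\RR}{\mathbb R}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\en}{\epsilon_n}
\newcommand{\tg}{{\tilde\gamma}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf A Minimax Balancing Approach to Semiparametric Estimation with Nonignorable Nonresponse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under nonignorable nonresponse, the dependence of response on the missing value cannot be inspected directly. Sang and Morikawa (2018) leave it unspecified in a partially linear logistic model, use a parametric model for the respondents, and state root-$n$ normality under smoothness conditions. For this model, with bounded covariates, we construct an estimator that needs a lower bound on the unspecified function but no smoothness, source condition or bandwidth. It is root-$n$ efficient whenever the information bound is finite. When the bound for a population mean is infinite, the estimator still attains the local minimax rate. If that rate is within a slowly varying factor of $n^{-1/2}$, the estimator is asymptotically normal with the optimal constant. For normal respondents, the outcome mean is root-$n$ estimable exactly when the regression index has finite Fisher information among nonrespondents. In a linear regression on uniform covariates, the optimal rate is $\log n/(\sqrt n\log\log n)$, $(\log\log n/n)^{1/2}$ or $n^{-1/2}$, according as one, two or more covariates enter.
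\end{abstract}

\section{Introduction}

Nonresponse is nonignorable when the chance of observing a variable depends on its value, even given everything that is observed \citep{rubin}. Estimates then rest on a model for this dependence, and one would like to assume as little about it as possible.

Write $Y$ for the outcome, $X=(X_1,X_2)$ for the covariates and $\delta$ for the response indicator. \citet{riddles} combine a parametric response probability with a parametric model for $f(y\mid x,\delta=1)$, which can be checked against the data. \citet{liu} obtain efficient estimators of this kind for a linear logit. \citet{kimyu} allow a nonparametric covariate effect, but keep the logit linear in $y$. \citet{sm} remove that linearity by taking the logit to be $x_1^T\phi+g(y)$ with $g$ unknown. Under the smoothness conditions of \citet{sw}, they state that kernel profile likelihood gives root-$n$ normal estimators of $\phi$ and of any parameter $\theta$ defined by a smooth estimating equation. They give no efficiency bound.

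Later work follows two lines. In the first, the regression $f(y\mid x)$ in the whole population is parametric \citep{lmz,zm,tzz}. Population means then depend only on a Euclidean parameter and the covariate law, but the parametric assumption concerns unobserved data. In the second, the outcome law is nonparametric and the mean is a functional of an ill-posed equation. Following \citet{st}, \citet{lmt} show that a representer equation must be solvable for root-$n$ estimation. Their normal limit requires more, namely a smooth solution and a second smooth representer. \citet{bennett} impose a stronger source condition on the functional. \citet{gr} study when boundedness and uniqueness of the solution make such functionals pathwise differentiable. In the model of \citet{sm}, these results do not show that the necessary condition suffices, and they do not give the optimal accuracy when it fails.

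We answer both questions. First, $\phi$ can be estimated efficiently with no smoothness of $g$, and so can $\theta$ under the necessary condition alone. Second, the same procedure attains the local minimax rate for population means whether or not that condition holds. Near the parametric rate it also attains the optimal constant and gives valid Wald intervals. Third, we compute rates and constants for normal respondents. They show that the root-$n$ conclusion of \citet{sm} for $\theta$ cannot hold throughout their model, for any estimator.

The method builds on known ideas. The modulus of continuity and its dual bias--variance problem come from \citet{dl} and \citet{donoho}. The closest method is that of \citet{hw}, who correct a plug-in estimator by minimax weights and prove efficiency for regression functionals with a square-integrable Riesz representer. In our problem the representer may not exist, the operator contains unknown parameters, and the response probability is nonlinear in the unknown function. We handle the nonlinearity by taking a difference of two optimal values of the least-squares criterion of \citet{khs}.

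Section \ref{s:setup} gives the model and Section \ref{s:method} the estimator. Section \ref{s:theory} contains the main theorems, Section \ref{s:normal} applies them to normal respondents, and Section \ref{s:disc} discusses limitations. All proofs are in the appendices.

\section{Setup}\label{s:setup}

We observe $n$ independent copies of $(X,\delta,\delta Y)$. The law $Q$ of $X$ is unknown, and
\begin{equation}\label{model}
\mathrm{logit}\,\pr(\delta=1\mid x,y)=x_1^T\phi+g(y),\qquad f(y\mid x,\delta=1)=f(y\mid x;\eta).
\end{equation}
Densities are taken with respect to a $\sigma$-finite Borel measure $\nu$ on $\RR$, and $\ip uv=\int uv\,d\nu$. The function $g$ is measurable and satisfies $e^{-g}<w$ for a known function $w$. With bounded covariates, a constant $w$ says that the response probability is bounded away from zero. The choice $w(y)=Be^{B|y|}$ also admits linear $g$.

Put $h=e^{-g}/w$, $\xi=(\phi,\eta)\in\Xi$ and $\gamma=(\xi,h)\in\Gamma=\Xi\times\{h:0\le h\le1\}$. A subscript $0$ denotes evaluation at the truth. Define
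\[
k_\xi(x)=e^{-x_1^T\phi}w(\cdot)f(\cdot\mid x;\eta),\quad r_\gamma=\ip{k_\xi}h,\quad p_\gamma=\frac1{1+r_\gamma},\quad \Omega_\gamma=r_\gamma(1+r_\gamma)^2 .
\]
Given $X$, the pair $(Y,\delta)$ has density $p_\gamma f$ on $\delta=1$ and $p_\gamma k_\xi h$ on $\delta=0$. Thus $r_\gamma(x)$ is the odds of nonresponse at $x$.

Our basic target is
\[
\tau=\ell^T\phi+E\{U(X,Y)\},
\]
for a known vector $\ell$ and a known real function $U$. Taking $U=0$ gives the coordinates of $\phi$. We also treat the solution $\theta$ of $\Psi(\theta)=E\{U(\theta;X,Y)\}=0$, where $U(\theta;\cdot)$ has the dimension of $\theta$. Let
\[
d_\gamma(x)=\int U(x,y)f(y\mid x;\eta)\,d\nu(y)+\ip{U(x,\cdot)k_\xi(x)}h,\qquad m_\gamma=p_\gamma d_\gamma .
\]
Then $m_0(X)=E(U\mid X)$ and $E(U)=E(\delta d_0)=Qm_0$, where $Qa=\int a\,dQ$.

Gradients in $\gamma$ are denoted by dots. They lie in $\BB=\RR^{\dim\xi}\times L^1(\nu)$, normed by the sum of the two norms. For example, $\dot r_\gamma=(\ip{\partial_\xi k_\xi}h,k_\xi)$. They act on directions $z=(t,v)$, where $t=(t_\phi,t_\eta)$, $v\in L^\infty(\nu)$ and $\|z\|=\max(|t|,\|v\|_\infty)$. Write $[\ell,c]$ for the element of $\BB$ that sends $z$ to $\ell^Tt_\phi+c^Tt_\eta$. With $s=\partial_\eta\log f(Y\mid X;\eta_0)$, the gradient of $\tau$ and the score in direction $z$ are
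\[
\dot\tau=[\ell,0]+Q(p_0\dot d_0-p_0^2d_0\dot r_0),\qquad Sz=(p_0-\delta)\,\dot r_0z/r_0+\delta s^Tt_\eta .
\]
Let $I(z)=\{E(Sz)^2\}^{1/2}$ and $\en=n^{-1/2}$. The difficulty of estimating $\tau$ will be measured by
\begin{equation}\label{modulus}
\omega(\epsilon)=\sup\{\dot\tau z:\|z\|\le1,\ I(z)\le\epsilon\},\qquad \rho_n^2=\omega(\en)^2+n^{-1}\var\{m_0(X)\}.
\end{equation}

\section{Proposed method}\label{s:method}

The fitting criterion is $L(\delta,r)=1+2r-\delta(1+r)^2$. It satisfies
\begin{equation}\label{loss}
L(\delta,r)=r_0-p_0(r-r_0)^2+(p_0-\delta)(1+r)^2 .
\end{equation}
Split the sample into three equal folds, discarding at most two units. Let $\PP_1$ be the average over the first fold. From that fold compute the respondents' maximum likelihood estimator $\tilde\eta$ and an estimator $\tilde J$ of $J=E(\delta ss^T)$.

We first describe how a pilot $\tg=(\tilde\phi,\tilde\eta,\tilde h)$ is corrected on another fold, called the working fold. Let $\PP$ be the average over that fold, $\|b\|_n^2=\PP b^2$, and $\hat\eta$ the respondents' maximum likelihood estimator on it.

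\begin{itemize}
\item[] \textit{Balancing step.} Choose one weight $b_i$ for each unit of the working fold, and a vector $c\in\RR^{\dim\eta}$, to minimize the convex function $\|\tilde R(b,c)\|+\en\tilde N(b,c)$, where
\begin{align*}
\tilde R(b,c)&=[\ell,-c]+\PP_1(\delta\dot d_\tg)-\PP(b\,\dot r_\tg),\\
\tilde N(b,c)^2&=\PP\{\Omega_\tg(b-p_\tg^2d_\tg)^2\}+c^T\tilde J^{-1}c .
\end{align*}
Denote the minimizer by $(\hat b,\hat c)$ and the minimum by $\hat\omega$.

\item[] \textit{Correction step.} With $b^\pm=\max(\pm b,0)+\|b\|_n$, put
\[
\hat\Lambda(b)=\max_{0\le h\le1}\PP\{b^+L(\delta,r_{\tilde\xi,h})\}-\max_{0\le h\le1}\PP\{b^-L(\delta,r_{\tilde\xi,h})\}.
\]
The corrected estimate is
\begin{equation}\label{onestep}
\check\tau=\ell^T\tilde\phi+\PP(\delta d_\tg)+\hat\Lambda(\hat b)-\PP(\hat b\,r_\tg)+\hat c^T(\hat\eta-\tilde\eta).
\end{equation}
\end{itemize}

The full procedure is as follows.
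\begin{itemize}
\item[] \textit{Step 1.} Let $(\tilde\phi,\tilde h)$ maximize $\PP_1L(\delta,r_{\phi,\tilde\eta,h})$ over the parameter space.
\item[] \textit{Step 2.} On the second fold, correct each coordinate of $\tilde\phi$ by \eqref{onestep} with $U=0$. Replace $\tilde\phi$ by the result, projected onto the parameter space.
\item[] \textit{Step 3.} On the third fold, compute \eqref{onestep} for the target $\tau$.
\end{itemize}
The estimator $\hat\tau$ is the average of the results over the three cyclic orders of the folds. From any one order, let $\hat\rho^2$ be $\hat\omega^2$ plus $n^{-1}$ times the sample variance of $m_\tg(X)$, both taken from Step 3. Optimizers are chosen measurably, and a quantity that is undefined is set to zero.

For an estimating equation, let $\hat\Psi(\theta)$ be this estimator of $\Psi(\theta)$, computed coordinatewise. Let $\hat\omega(\theta)$ be the sum of the Step 3 minima over coordinates and orders. Let $\check\theta$ minimize $|\hat\Psi(\theta)|+\hat\omega(\theta)$ over the points of the parameter set $\Theta$ that lie in $\en\mathbb Z^{\dim\theta}$, and set
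\[
\hat\theta=\check\theta-\hat D^{-1}\hat\Psi(\check\theta).
\]
Here $\hat D$ is the plug-in value $\PP(\delta d_\tg)$ for the function $\partial_\theta U(\check\theta;\cdot)$.

\begin{remark}
By \eqref{loss}, $\hat\Lambda(b)$ estimates $\PP(br_0)$. A linear correction of the pilot would leave the error $\PP\{bp_0(r_\tg-r_0)^2\}$, which an $L^2$ rate for the pilot does not control when $b$ is only square integrable. The two maximizations refit the odds under the weights that matter.
\end{remark}

\section{Asymptotic Theory}\label{s:theory}

We use the following conditions.
\begin{itemize}
\item[(\textbf{C1})] The support $\mathcal X$ of $Q$ is compact. The set $\Xi$ is a product of compact convex sets for $\phi$ and $\eta$, the point $\xi_0$ is interior, and $0<h_0<1$.

\item[(\textbf{C2})] For each $y$, the functions $f>0$ and $\partial_\eta f$ are continuous in $(x,\eta)$, and $U$ is continuous in $x$. For some $F\in L^1(\nu)$,
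\[
(1+w)(1+|U|)(f+|\partial_\eta f|)\le F(y)
\]
for all $(x,\eta)$, and $|\partial_\eta f(y\mid x;\eta)|^2/f(y\mid x;\eta_0)\le F(y)$ for $\eta$ near $\eta_0$. The matrix $J$ is nonsingular, $\tilde J$ is consistent, and the respondents' maximum likelihood estimator is asymptotically linear with influence function $J^{-1}\delta s$.

\item[(\textbf{C3})] If $(\phi,\eta_0)\in\Xi$, $v\in L^\infty(\nu)$ and $\ip{k_{\phi,\eta_0}}v=r_0$ on $\mathcal X$, then $\phi=\phi_0$ and $v=h_0$.

\item[(\textbf{C4})] For $t_\phi\ne0$, the function $t_\phi^Tx_1r_0(x)$ is not in the $L^2(Q)$-closure of $\{\ip{k_0}v:v\in L^\infty(\nu)\}$.

\item[(\textbf{C5})] The set $\Theta$ is compact and convex. For each $y$, the functions $U(\theta;x,y)$ and $\partial_\theta U$ are continuous in $(\theta,x)$, and both obey the bound on $U$ in (C2) uniformly in $\theta$. The only zero of $\Psi$ is an interior point $\theta_0$, at which $\partial_\theta\Psi$ is nonsingular.
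\end{itemize}
Condition (C2) is parametric regularity of the respondents' model. Condition (C3) is identification, and includes bounded completeness. Condition (C4) says that the efficient information for $\phi$ is nonsingular, which any regular root-$n$ estimator of $\phi$ requires. No continuity in $y$ is assumed, and $Q$ need not have a density.

Let $\mathcal N_n(M)$ be the set of parameter points $P=(\gamma_0+z,(1+q)Q)$ with
\[
\gamma_0+z\in\Gamma,\qquad Qq=0,\qquad \sup|q|\le n^{-1/4},\qquad I(z)^2+Qq^2\le M^2/n .
\]
This local neighbourhood contains the truth.

\begin{theorem}\label{t:main}
Assume (C1)--(C4) and $\dot\tau\ne0$. Fix $M$ and let $P_n\in\mathcal N_n(M)$ be any sequence.
\begin{itemize}
\item[(a)] We have $\rho_n\to0$, and $\hat\tau-\tau(P_n)=O_p(\rho_n)$ under $P_n$.
\item[(b)] Suppose that
\begin{equation}\label{slow}
\omega(2\epsilon)/\omega(\epsilon)\to2\qquad(\epsilon\to0).
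\end{equation}
Then, under $P_n$, $\{\hat\tau-\tau(P_n)\}/\rho_n\to N(0,1)$ in distribution and $\hat\rho/\rho_n\to1$ in probability.
\item[(c)] Suppose that $h_0$ is bounded away from $0$ and $1$. There is $\kappa>0$ such that every sequence of estimators $T_n$ satisfies
\[
\liminf_n\sup_{P\in\mathcal N_n(1)}P\{|T_n-\tau(P)|\ge\kappa\rho_n\}>0 .
\]
If \eqref{slow} also holds, then for $Z\sim N(0,1)$ and every bounded, continuous, nondecreasing $\Upsilon\ge0$,
\[
\lim_{M\to\infty}\liminf_n\sup_{P\in\mathcal N_n(M)}E_P\Upsilon\{|T_n-\tau(P)|/\rho_n\}\ge E\Upsilon(|Z|).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:main}. By (b), $\hat\tau$ attains the last bound. Condition \eqref{slow} holds when the information bound is finite. It also holds when the bound is infinite and $\omega(\epsilon)/\epsilon$ is slowly varying. The next theorem characterizes the finite case.

\begin{theorem}\label{t:root}
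Assume (C1)--(C5).
\begin{itemize}
\item[(a)] The estimator $\hat\phi$, obtained with $U=0$, is root-$n$ asymptotically normal and semiparametrically efficient.
\item[(b)] Suppose that some function $a$, with $Q|a|^2<\infty$, satisfies
\begin{equation}\label{rep}
E\{a(X)-U(\theta_0;X,Y)\mid Y,\delta=0\}=0 .
\end{equation}
Then $(\hat\phi,\hat\theta)$ is root-$n$ asymptotically normal and semiparametrically efficient.
\item[(c)] If no such $a$ exists, then for every sequence of estimators $T_n$ and every $K$,
\[
\liminf_n\sup_{P\in\mathcal N_n(1)}P\{\sqrt n\,|T_n-\theta(P)|>K\}\ge1/4 .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix \ref{a:root}. Equation \eqref{rep} is the form that the necessary condition of \citet{st} and \citet{lmt} takes in model \eqref{model}. The new assertion is that it suffices, with no regularity of $a$ or $g$.

\section{Application to normal respondents}\label{s:normal}

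Let $f(\cdot\mid x;\eta)$ be the $N\{\mu(x;\beta),\sigma^2\}$ density, with $\eta=(\beta,\sigma^2)$. Let $w$ be constant and $\tau=E(Y)$. Call $W=\mu(X;\beta_0)$ the index. When they exist, let $\lambda_0$ and $\lambda_1$ be the Lebesgue densities of the measures
\[
E\{(1-p_0)1(W\in\cdot)\}\quad\text{and}\quad E\{p_0(1-p_0)1(W\in\cdot)\}.
\]
In parts (b) and (c) below, $W$ has support $[\mu_-,\mu_+]$, and $\dist(\mu)$ is the distance from $\mu$ to the nearer endpoint.

\begin{theorem}\label{t:normal}
Assume (C1) and (C2), that $W$ has infinite support, and that $E\{\var(X_1\mid W)\}$ is nonsingular. Then (C3) and (C4) hold, and so do the following.
\begin{itemize}
\item[(a)] We have $\rho_n=O(n^{-1/2})$ if and only if the law of $W$ given $\delta=0$ has a density $\lambda$ that is absolutely continuous on $\RR$ and satisfies $\int\lambda'^2/\lambda<\infty$.
\item[(b)] Suppose that, on $[\mu_-,\mu_+]$, $\lambda_0$ has bounded variation, $\lambda_1$ is bounded away from zero, and both are continuous at the endpoints. Then \eqref{slow} holds and
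\[
\rho_n\sim\sigma_0^2\left\{\frac1{\mu_+-\mu_-}\sum_\pm\frac{\lambda_0(\mu_\pm)^2}{\lambda_1(\mu_\pm)}\right\}^{1/2}\frac{\log n}{\sqrt n\,\log\log n}.
\]
\item[(c)] Suppose that $\lambda_0$ is Lipschitz on $\RR$ and that $\lambda_1/\dist$ is bounded away from zero on $(\mu_-,\mu_+)$. Suppose also that $\mp\lambda_0'\to A_\pm>0$ and $\lambda_1/\dist\to B_\pm$ as $\mu\to\mu_\pm$ from inside. Then \eqref{slow} holds and
\[
\rho_n\sim\sigma_0^2\left\{2\sum_\pm\frac{A_\pm^2}{B_\pm}\right\}^{1/2}\left(\frac{\log\log n}n\right)^{1/2}.
\]
\end{itemize}
\end{theorem}

In all three situations, $\hat\tau\pm1.96\hat\rho$ has asymptotic coverage $95\%$. The analyst need not know which situation applies.

\begin{corollary}\label{c:box}
Let $X$ be uniform on a box and $\mu(x;\beta)$ be affine in $x$. Suppose that exactly $j$ true slopes are nonzero, at least one of them belonging to $X_2$. Then
\[
\rho_n\asymp\frac{\log n}{\sqrt n\log\log n}\ \ (j=1),\qquad \rho_n\asymp\Big(\frac{\log\log n}n\Big)^{1/2}\ \ (j=2),\qquad \rho_n\asymp n^{-1/2}\ \ (j\ge3).
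\]
For $j\le2$, even if $Q$ and $\xi_0$ are known, no estimator satisfies $T_n-E(Y)=O_p(n^{-1/2})$ at every $g$ in the model that is bounded and has bounded derivatives of all orders.
\end{corollary}

Both results are proved in Appendix \ref{a:normal}. The last assertion concerns convergence at each fixed law, so it rules out a general root-$n$ theorem for $\theta$ even in that weak sense. The argument of \citet{sm} discards the contribution of $\hat g$ through the claim $\sup|\hat g-g_0|=o_p(n^{-1/2})$. For $j\le2$, the cost of not knowing $g$ is in fact the leading term.

\begin{remark}
Other targets can be much harder. For $U=1(y\le y_0)$, take $v(y)=\sin\{K(y_0-y)\}$. Then $I(0,v)=O(e^{-\sigma_0^2K^2/2})$. Integration by parts gives $\dot\tau(0,v)\sim u(y_0)/K$, where $u=Q(p_0k_0)>0$. Hence $\rho_n$ is at least of order $(\log n)^{-1/2}$ for the distribution function. Parts (a) and (c) of Theorem \ref{t:main} still apply.
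\end{remark}

\section{Discussion}\label{s:disc}

In model \eqref{model}, smoothness of $g$ is not needed for efficient root-$n$ estimation, and it does not restore that rate when the covariate law is unfavourable. The modulus \eqref{modulus} determines the attainable accuracy in both cases.

The results require bounded covariates, a known envelope $w$, identification of $g$ and a correct model for the respondents. They therefore do not contain those of \citet{lmt} or \citet{bennett}, who dispense with the last two requirements. They concern a new estimator and do not establish a limit law for the profile likelihood algorithm. When \eqref{slow} fails, we obtain the optimal rate but no limit law. The optimizations are assumed to be solved exactly, and finite-sample performance remains to be studied.

\appendix
\numberwithin{equation}{section}

\section{Preliminary lemmas}

Throughout, $C$ denotes a constant, $\|\cdot\|_2$ is the $L^2$ norm under the true law, and $e=(p_0-\delta)/p_0^2$. Thus $E(e\mid X)=0$ and $E(e^2\mid X)=\Omega_0$. Probability statements refer to the true law unless we say otherwise.

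Give $h$ the weak-$*$ topology, so that $\Gamma$ is compact and metrizable. By (C2) and dominated convergence, $k_\xi(x)$, $Uk_\xi(x)$ and their $\xi$-derivatives are continuous maps of $(x,\xi)$ into $L^1$. Their ranges are compact and have envelope $CF$. Consequently $r$, $d$, $\dot r$ and $\dot d$ are jointly continuous on $\mathcal X\times\Gamma$, and $r_0$ is bounded away from zero. Since $r$ is linear in $h$,
\begin{equation}\label{lin}
\sup_x|r_\gamma-r_{\gamma'}-\dot r_\gamma(\gamma-\gamma')|=o(|\xi-\xi'|)\qquad(\gamma,\gamma'\to\gamma_0).
\end{equation}
The left side is always at most $C|\xi-\xi'|$. The same two bounds hold for $d$.

By (C3), $\ip{k_0}v=0$ implies $v=0$. So, by the Hahn--Banach theorem,
\begin{equation}\label{dense}
\{Q(ak_0):a\text{ bounded}\}\text{ is dense in }L^1(\nu).
\end{equation}
Compactness and (C3) also give
\begin{equation}\label{ident}
\eta\to\eta_0\ \text{ and }\ Q(r_\gamma-r_0)^2\to0\quad\Longrightarrow\quad\gamma\to\gamma_0 .
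\end{equation}
We have $I(z)^2=Q\{(\dot r_0z)^2/\Omega_0\}+t_\eta^TJt_\eta$. By (C4), the seminorm $t\mapsto\inf_vI(t,v)$ vanishes only at zero. Hence
\begin{equation}\label{info}
|t|+I(0,v)\le CI(t,v).
\end{equation}

For $a\in L^2(Q)$ and $c\in\RR^{\dim\eta}$, define
\[
\chi(a,c)=ae+c^TJ^{-1}\delta s,\qquad R(a,c)=\dot\tau-Q(a\dot r_0)-[0,c].
\]
Then $Sz=\chi(\dot r_0z/\Omega_0,Jt_\eta)$ and $E\{\chi(a,c)Sz\}=Q(a\dot r_0z)+c^Tt_\eta$. Therefore
\begin{equation}\label{split}
\dot\tau z=R(a,c)z+E\{\chi(a,c)Sz\}.
\end{equation}

The first two lemmas are versions of standard facts.

\begin{lemma}\label{l:dual}
$\omega(\epsilon)=\inf_{a,c}\{\|R(a,c)\|+\epsilon\|\chi(a,c)\|_2\}$.
\end{lemma}
\begin{proof}
As a function of $\dot\tau\in\BB$, the infimum is a continuous seminorm. By the Hahn--Banach theorem it is the supremum of the linear functionals that it dominates. A functional $z$ is dominated exactly when $\|z\|\le1$ and $|E\{\chi(a,c)Sz\}|\le\epsilon\|\chi(a,c)\|_2$ for all $(a,c)$. The second requirement is $I(z)\le\epsilon$.
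\end{proof}

Call random elements $Z_n$ of $L^1$ \emph{tight} if, for every $\kappa>0$, there is a finite set whose $\kappa$-neighbourhood contains $Z_n$ with probability at least $1-\kappa$ for all large $n$. In that case $\ip{Z_n}{v_n}=o_p(1)$ whenever $\|v_n\|_\infty\le1$ and $v_n\to0$ weak-$*$ in probability. No independence between $Z_n$ and $v_n$ is needed.

\begin{lemma}\label{l:tight}
Let $\mathcal K\subset L^1$ be compact, with a positive integrable envelope $F$. Let $(a_i,u_i)\in\RR\times\mathcal K$ be independent, with $N^{-1}\sum_{i\le N}Ea_i^2\le1$. Then $Z=N^{-1/2}\sum_{i\le N}\{a_iu_i-E(a_iu_i)\}$ satisfies $E\|Z\|_1\le\int F$. It is tight, uniformly over $N$ and over the laws of the pairs.
\end{lemma}
\begin{proof}
Use the Hilbert norm $\|u\|_F^2=\int u^2/F$, for which $\|u\|_1^2\le\|u\|_F^2\int F$. On $\mathcal K$ we have $\|u\|_F^2\le\int F$, which gives the first claim. We also have $\|u-u'\|_F^2\le2\|u-u'\|_1$ on $\mathcal K$, so $\mathcal K$ is compact in the Hilbert norm. A suitable finite-rank projection $\Pi$ therefore makes
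\[
E\|Z-\Pi Z\|_F^2\le\sup_{u\in\mathcal K}\|u-\Pi u\|_F^2
\]
arbitrarily small. The finite-dimensional variable $\Pi Z$ has a bounded second moment.
\end{proof}

\begin{lemma}\label{l:odds}
Let $\tilde\xi$ and $b$ be functions of the other folds and of the covariates in the working fold, with $\tilde\xi\to\xi_0$ in probability. Then
\[
\hat\Lambda(b)=\PP\{b(r_0+e)\}+\|b\|_n\{O(|\tilde\xi-\xi_0|^2)+o_p(\en)\}.
\]
Also $|\hat\Lambda(b)-\PP(br_0)|\le C\|b\|_n(|\tilde\xi-\xi_0|^2+\en T)$, where $\pr(T>x)\le Ce^{-x^2/C}$ and $C$ does not depend on $b$.
\end{lemma}
\begin{proof}
We may assume $b\ne0$. Let $a=b^\pm/\|b\|_n$, so that $a\ge1$ and $\|a\|_n\le2$. Put
\[
Z(h)=\en^{-1}\PP\{a(p_0-\delta)(1+r_{\tilde\xi,h})^2\}=Z_0+2\ip{Z_1}h+\ip{Z_2}{h\otimes h}.
\]
Apply Lemma \ref{l:tight} conditionally on the other folds and the covariates, to $k_{\tilde\xi}$ in $L^1(\nu)$ and to $k_{\tilde\xi}\otimes k_{\tilde\xi}$ in $L^1(\nu\otimes\nu)$. It shows that $Z_1$ and $Z_2$ are tight and that $\sup_h|Z(h)|$ has conditional mean at most $C$. Changing one $\delta_i$ changes this supremum by at most $Ca_i\en$. The bounded differences inequality thus gives it the stated tail.

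Let $\hat h$ be the maximizer. By \eqref{loss} and comparison with $h_0$,
\[
\en Z(h_0)-C|\tilde\xi-\xi_0|^2\le\max_h\PP(aL)-\PP(ar_0)=\en Z(\hat h)-\PP\{ap_0(r_{\tilde\xi,\hat h}-r_0)^2\}.
\]
This proves the second claim. Since $a\ge1$, it also gives $\|r_{\tilde\xi,\hat h}-r_0\|_n=o_p(1)$. The class $\{r_\gamma\}$ is compact in $C(\mathcal X)$, so the uniform law of large numbers and \eqref{ident} yield $\hat h\to h_0$ in probability. Then $\hat h\otimes\hat h\to h_0\otimes h_0$ as well, and tightness gives $Z(\hat h)-Z(h_0)=o_p(1)$. Finally $\en Z(h_0)=\PP(ae)+o_p(\en)$ by the conditional Chebyshev inequality. Subtract the results for the two signs.
\end{proof}

\begin{lemma}\label{l:pilot}
After Step 1, and also after Step 2, $\tg\to\gamma_0$ in probability and the following holds. For every random $u\in\RR^{\dim\xi}$ there are weights $(b,c)$ with
\begin{equation}\label{repair}
\PP(b\,\dot r_\tg)+[0,c]=\big(u,\,O_p(\en|u|)\big),\qquad \|b\|_n+|c|=O_p(|u|).
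\end{equation}
After Step 2, $\tilde\xi-\xi_0=O_p(\en)$.
\end{lemma}
\begin{proof}
Write $r_{\phi,\eta_0,h}=e^{-x_1^T(\phi-\phi_0)}\ip{k_0}h$. Expand the exponentials in $r$ and $r^2$ in powers of $x_1$, and apply the mean bound of Lemma \ref{l:tight} to each term. The bounds are summable because $x_1$ and $\phi$ are bounded. As $r$ is Lipschitz in $\eta$, we obtain
\[
\sup_{\phi,h}|\PP_1L(\delta,r_{\phi,\tilde\eta,h})-EL(\delta,r_{\phi,\eta_0,h})|=O_p(\en).
\]
By \eqref{loss}, the Step 1 pilot has $Q(r_\tg-r_0)^2=O_p(\en)$. It is consistent by \eqref{ident}. By \eqref{lin} and \eqref{info},
\[
|\tilde\xi-\xi_0|\le CI(\tg-\gamma_0)\le O_p(\en^{1/2})+o_p(|\tilde\xi-\xi_0|),
\]
so $\tilde\xi-\xi_0=O_p(\en^{1/2})$.

By \eqref{info} and the Riesz theorem, for each coordinate vector $u_l$ there is $(a^l,c^l)$ with $Q(a^l\dot r_0)+[0,c^l]=(u_l,0)$. Put $b^l=a^le^{x_1^T(\tilde\phi-\phi_0)}$, so that $b^lk_{\tilde\xi}=a^lk_{\phi_0,\tilde\eta}$. For any consistent pilot, Lemma \ref{l:tight} and $\tilde\eta-\eta_0=O_p(\en)$ give
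\[
\PP(b^l\dot r_\tg)+[0,c^l]=\big(u_l+o_p(1),\,O_p(\en)\big).
\]
Linear combinations of these weights satisfy \eqref{repair}.

In Step 2 we have $d_\gamma=0$. So \eqref{repair} with $u=(\ell,0)$ gives $\hat\omega=O_p(\en)$, and hence $\|\hat b\|_n+|\hat c|=O_p(1)$. With $\Delta=\tg-\gamma_0$, expansion of the exponential gives
\[
r_0-r_\tg+\dot r_\tg\Delta=x_1^T(\phi_0-\tilde\phi)(r_\tg-r_0)+O(|\tilde\phi-\phi_0|^2+|\tilde\eta-\eta_0|).
\]
The right side is $O_p(\en)$ in $\|\cdot\|_n$, because the pilot is independent of the working fold. By Lemma \ref{l:odds}, $\check\tau-\ell^T\phi_0=\tilde R(\hat b,\hat c)\Delta+O_p(\en)=O_p(\en)$. The updated pilot is therefore consistent, and \eqref{repair} holds for it too.
\end{proof}

\section{Proof of Theorem \ref{t:main}}\label{a:main}

Put $\omega_n=\omega(\en)$ and $V_n=\omega_n/\en$. Since $\dot\tau\ne0$, the sequence $V_n$ is bounded away from zero. Scaling shows that $\omega(K\epsilon)\le K\omega(\epsilon)$ for $K\ge1$. If $\|z\|\le1$ and $I(z)\to0$, then $t\to0$ and $v\to0$ weak-$*$, by \eqref{info} and (C3). Hence $\rho_n\to0$.

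Fix one order of the folds and consider Step 3. Write $\Delta=\tg-\gamma_0$, $\hat R=\tilde R(\hat b,\hat c)$, $\hat a=\hat b-p_0^2d_0$ and
\[
N_n(a,c)^2=\PP(\Omega_0a^2)+c^TJ^{-1}c .
\]
Uniformly in $(a,c)$, we have $\tilde N(a+p_0^2d_0,c)=\{1+o_p(1)\}N_n(a,c)+o_p(1)$.

\medskip\noindent\textit{Part 1: expansion of the error.}
Call a random sequence in $\BB$ \emph{controlled} if its Euclidean part is $o_p(1)$ and its $L^1$ part is $\en$ times a tight sequence. For nonrandom $b_n$ bounded in $L^2(Q)$, the sequences
\begin{equation}\label{ctrl}
\PP(b_n\dot r_\tg)-Q(b_n\dot r_0),\qquad \PP_1(\delta\dot d_\tg)-E(\delta\dot d_0),\qquad \PP(\delta\dot d_\tg)-E(\delta\dot d_0)
\end{equation}
are controlled. For the Euclidean parts, use joint continuity and Chebyshev's inequality. The first $L^1$ part is
\[
(\PP-Q)(b_nk_0)+\PP\{b_n(k_{\tilde\xi}-k_0)\}.
\]
Lemma \ref{l:tight} covers the first summand. The second is $|\tilde\xi-\xi_0|\,\PP|b_n|$ times an element of the closed convex hull of the unit directional $\xi$-derivatives of $k$, and this hull is compact. The other two sequences are treated in the same way.

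Rearranging \eqref{onestep} gives the identity
\begin{align}
\check\tau-\tau_0={}&\hat R\Delta+(\PP-\PP_1)(\delta\dot d_\tg)\Delta+(\PP-E)(\delta d_0)+\{\hat\Lambda(\hat b)-\PP(\hat br_0)\}\nonumber\\
&+\hat c^T(\hat\eta-\eta_0)+\PP\{\delta(d_\tg-d_0-\dot d_\tg\Delta)\}-\PP\{\hat b(r_\tg-r_0-\dot r_\tg\Delta)\}.\label{exact}
\end{align}
The second term is $o_p(\en)$ by \eqref{ctrl}, since $\tilde\xi-\xi_0=O_p(\en)$ and $\tilde h\to h_0$ weak-$*$. Using \eqref{lin}, Lemma \ref{l:odds} and $\delta d_0=m_0-p_0^2d_0e$, we obtain
\begin{equation}\label{expand}
\check\tau-\tau_0=\hat R\Delta+(\PP-Q)m_0+\PP\chi(\hat a,\hat c)+o_p(\en)\{1+N_n(\hat a,\hat c)\}.
\end{equation}
The weights do not depend on the response indicators of the working fold. So $\PP\chi(\hat a,\hat c)=O_p(\en)N_n(\hat a,\hat c)$. The same bound holds after subtracting a nonrandom pair from $(\hat a,\hat c)$.

\medskip\noindent\textit{Part 2: the value of the balancing problem.}
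By Lemma \ref{l:dual}, choose $(a_n,c_n)$ such that $R_n=R(a_n,c_n)$ and $\chi_n=\chi(a_n,c_n)$ satisfy
\begin{equation}\label{near}
\|R_n\|+\en\|\chi_n\|_2\le(1+1/n)\omega_n .
\end{equation}
We claim that
\begin{equation}\label{value}
\hat\omega\le\|R_n\|+\en N_n(a_n,c_n)+o_p(\omega_n).
\end{equation}
Start from $b_n=a_n+p_0^2d_0$, whose $L^2$ norm is $O(V_n)$. By \eqref{ctrl}, $\tilde R(b_n,c_n)-R_n$ is $V_n$ times a controlled sequence. Its $L^1$ part is thus $\omega_n$ times a tight sequence.

Fix $\kappa>0$. By \eqref{dense}, there is a finite set of bounded functions with the following property. For large $n$, with probability at least $1-\kappa$, that $L^1$ part is within $2\kappa\omega_n$ of $\omega_nQ(ak_0)$ for some $a$ in the set. Add $\omega_na$ to $b_n$. The $L^1$ part of $\tilde R-R_n$ now has norm at most $\{2\kappa+o_p(1)\}\omega_n$, and its Euclidean part is still $o_p(V_n)$.

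Cancel this Euclidean part by \eqref{repair}. That changes the $L^1$ part by $o_p(\en V_n)=o_p(\omega_n)$. The two modifications together change the weights by $o_p(V_n)$, and so change $\en\tilde N$ by $o_p(\omega_n)$. As $\kappa$ is arbitrary, \eqref{value} follows.

Markov's inequality gives $N_n(a_n,c_n)=O_p(V_n)$. Hence $\hat\omega=O_p(\omega_n)$, so that $\|\hat R\|=O_p(\omega_n)$ and $N_n(\hat a,\hat c)=O_p(V_n)$. By \eqref{expand}, $\hat\tau-\tau_0=O_p(\rho_n)$.

\medskip\noindent\textit{Part 3: normality.}
Assume \eqref{slow}. A diagonal argument gives $M_n\to\infty$ with $\omega(M_n\en)\sim M_n\omega_n$. Choose $z_n=(t_n,v_n)$ with $\|z_n\|\le1$, $I_n=I(z_n)\le M_n\en$ and $\dot\tau z_n\sim M_n\omega_n$. Since $\dot\tau z_n\le\max(1,I_n/\en)\omega_n$, we have $I_n\sim M_n\en$. Therefore
\[
\dot\tau z_n\sim V_nI_n,\qquad \omega_n=o(V_nI_n).
\]
Write $\chi_n^*=Sz_n/I_n=\chi(a_n^*,c_n^*)$, which has norm one. By \eqref{split}, $E(\chi_n\chi_n^*)\sim V_n$. Together with \eqref{near}, this forces
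\begin{equation}\label{pop}
\|\chi_n-V_n\chi_n^*\|_2=o(V_n),\qquad \|R_n\|=o(\omega_n).
\end{equation}
Also $\sup|a_n^*|\le C/I_n=o(\sqrt n)$. So $\PP(\Omega_0a_n^{*2})$ has variance tending to zero, and $N_n(a_n^*,c_n^*)\to1$ in probability. By \eqref{pop}, $N_n(a_n,c_n)/V_n\to1$ in probability. Now \eqref{value} gives
\begin{equation}\label{sharp}
\|\hat R\|+\en N_n(\hat a,\hat c)\le\{1+o_p(1)\}\omega_n .
\end{equation}

We repeat the argument in the sample. A controlled sequence applied to $z_n$ is $o_p(|t_n|)+O_p(\en)$, which is $o_p(I_n)$ by \eqref{info}. The same bound holds for $\sup_x|(\dot r_\tg-\dot r_0)z_n|$. Using \eqref{ctrl} with $b_n=p_0^2d_0$, we get
\[
\hat Rz_n=\dot\tau z_n-I_n\{\PP(\Omega_0\hat aa_n^*)+\hat c^TJ^{-1}c_n^*\}+o_p(V_nI_n).
\]
The left side is $o_p(V_nI_n)$. Thus the $N_n$-inner product of $(\hat a,\hat c)$ and $(a_n^*,c_n^*)$ is $\{1+o_p(1)\}V_n$. With \eqref{sharp}, this yields
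\[
N_n(\hat a-V_na_n^*,\hat c-V_nc_n^*)=o_p(V_n),\qquad \|\hat R\|=o_p(\omega_n),\qquad \hat\omega/\omega_n=1+o_p(1).
\]
In particular $\hat\rho/\rho_n\to1$. Substituting in \eqref{expand} and averaging over the three orders gives
\begin{equation}\label{al}
\hat\tau-\tau_0=\frac1n\sum_{i=1}^n\psi_{n,i}+o_p(\rho_n),\qquad \psi_n=m_0-Qm_0+V_n\chi_n^* .
\end{equation}
Here $E\psi_n=0$ and $E\psi_n^2=n\rho_n^2$. The standardized variable $\psi_n/(\sqrt n\rho_n)$ is bounded in absolute value by $o(\sqrt n)+C\delta|s|$. It therefore satisfies Lindeberg's condition, and (b) holds at the true law.

\medskip\noindent\textit{Part 4: local alternatives.}
Let $P_n\in\mathcal N_n(M)$ correspond to $(z,q)$, suppressing the index $n$, and put $\gamma=\gamma_0+z$. Then $|t|=O(\en)$ and $v\to0$ weak-$*$. So $r_\gamma-r_0$ and $d_\gamma-d_0$ tend to zero uniformly. By \eqref{lin}, they equal $\dot r_0z$ and $\dot d_0z$ up to $o(\en)$, and $\|r_\gamma-r_0\|_2=O(\en)$. From the identity $m_\gamma-m_0=p_0(d_\gamma-d_0)-p_0p_\gamma d_\gamma(r_\gamma-r_0)$ we obtain
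\begin{equation}\label{shift}
\tau(P_n)-\tau_0=\dot\tau z+Q(m_0q)+o(\en)=O(\rho_n).
\end{equation}

The likelihood ratio of one observation is
\[
(1+q)\Big\{1+(p_0-\delta)\frac{p_\gamma(r_\gamma-r_0)}{p_0r_0}\Big\}\Big\{1+\delta\Big(\frac{f_\eta}{f_{\eta_0}}-1\Big)\Big\}.
\]
The first two factors tend to one uniformly. By (C2) and dominated convergence, the third is $1+\delta s^Tt_\eta+o(\en)$ in $L^2$. The product is thus $1+\ell_n+o(\en)$ in $L^2$, where $\ell_n=Sz+q$. We have $\|\ell_n\|_2\le M\en$ and $|\ell_n|\le o(1)+C\en\delta|s|$, so Lindeberg's condition holds for $\sum_i\ell_{n,i}$. Expanding the logarithm, the log likelihood ratio of the sample is
\begin{equation}\label{lan}
\sum_i\ell_{n,i}-\tfrac n2E\ell_n^2+o_p(1).
\end{equation}
Hence $P_n$ is contiguous to the true law. With \eqref{shift}, this proves (a).

Under \eqref{slow}, equations \eqref{split} and \eqref{pop} give $E(\psi_n\ell_n)=\dot\tau z+Q(m_0q)+o(\rho_n)$. Apply Le Cam's third lemma to \eqref{al} and \eqref{lan}, along subsequences on which the standardized covariances converge. The resulting shift is exactly \eqref{shift}, which proves (b).

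\medskip\noindent\textit{Part 5: lower bounds.}
Suppose $\kappa_0\le h_0\le1-\kappa_0$. Take $z'$ with $\|z'\|\le1$, $I(z')\le\en$ and $\dot\tau z'\ge\omega_n/2$. Put $z=\kappa_0z'$ and $q=\kappa_0\en(m_0-Qm_0)/\var(m_0)^{1/2}$, with $q=0$ if the variance vanishes. For large $n$ this defines $P_n\in\mathcal N_n(1)$, and \eqref{shift} gives $\tau(P_n)-\tau_0\ge\{\kappa_0/2-o(1)\}\rho_n$. By contiguity, the probabilities of an error of at least $\kappa_0\rho_n/5$ under the two laws cannot both tend to zero along a subsequence. This is the first bound.

Under \eqref{slow}, take for each $u\in\RR$
\[
z=\frac{uV_nz_n}{n\rho_nI_n},\qquad q=\frac{u(m_0-Qm_0)}{n\rho_n}.
\]
Then $\|z\|=O(1/M_n)$, so this point lies in $\mathcal N_n(|u|)$ for large $n$. Its score is $\ell_n=u\psi_n/(n\rho_n)$. By \eqref{lan} and \eqref{shift}, this family is locally asymptotically normal in $u$ with unit information, and $\{\tau(P_n)-\tau_0\}/\rho_n\to u$. For such a family, the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} states that the limiting maximal risk over finite sets of $u$ has supremum at least $E\Upsilon(|Z|)$. This is the second bound. \qed

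\section{Proof of Theorem \ref{t:root}}\label{a:root}

\noindent\textit{Part 1: linear targets.}
As $n\to\infty$, $V_n$ increases to $V=\sup_{z\ne0}\dot\tau z/I(z)$. By \eqref{info},
\[
\dot\tau z=Q(p_0\ip{Uk_0}v)+O\{I(z)\},
\]
and $I(0,v)$ is comparable to $\|\ip{k_0}v\|_2$. By the Riesz theorem, $V<\infty$ exactly when some $a\in L^2(Q)$ satisfies $Q\{p_0\ip{(U-a)k_0}v\}=0$ for all bounded $v$. The density of $(X,Y)$ on $\delta=0$ is $p_0k_0h_0$, and $h_0>0$. So this condition is \eqref{rep}. It holds trivially when $U=0$.

Suppose $0<V<\infty$, so that \eqref{slow} holds. There is $\chi^\circ$ in the closure of $\{Sz\}$ with $\dot\tau z=E(\chi^\circ Sz)$ for all $z$, and $\|\chi^\circ\|_2=V$. Since $E(\chi^\circ\chi_n^*)\to V$, we have $V_n\chi_n^*\to\chi^\circ$ in $L^2$. By \eqref{al}, $\hat\tau$ has influence function
\[
\psi=m_0-Qm_0+\chi^\circ .
\]
If $V=0$, repeat Part 2 of Appendix \ref{a:main} with $(a_n,c_n)=0$ and with $(V_n,\omega_n)$ replaced by $(1,\en)$. It gives $\hat\omega=o_p(\en)$, and \eqref{expand} gives the same conclusion with $\chi^\circ=0$.

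Call $z$ \emph{admissible} if $v$ vanishes outside $\{\kappa\le h_0\le1-\kappa\}$ for some $\kappa>0$. Such directions generate two-sided submodels. By dominated convergence, truncation of any $z$ to admissible directions approximates both $Sz$ and $\dot\tau z$. So $\psi$ is a gradient in the closed tangent space, and is the efficient influence function. This proves (a).

\medskip\noindent\textit{Part 2: estimating equations.}
Assume \eqref{rep}, and let $\psi$ be the vector of efficient influence functions for $U(\theta_0;\cdot)$. Let $\theta_n=\theta_0+O(\en)$ be nonrandom. Replacing $U(\theta_0;\cdot)$ by $U(\theta_n;\cdot)$ changes $d_\gamma$ and $\dot d_\gamma$ uniformly by $O(\en)$. By (C5), the change in $Uk_\xi$ is $\en$ times an element of a fixed compact subset of $L^1$. So the sequences \eqref{ctrl}, still centred at their values for $\theta_0$, remain controlled. Also $(\PP-E)(\delta d_0)$ changes by $o_p(\en)$. Parts 1--3 of Appendix \ref{a:main} therefore give
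\begin{equation}\label{grid}
\hat\omega(\theta_n)=O_p(\en),\qquad \hat\Psi(\theta_n)=\Psi(\theta_n)+n^{-1}\sum_i\psi_i+o_p(\en).
\end{equation}

For arbitrary $\theta$, identity \eqref{exact} gives
\[
|\hat\Psi(\theta)-\Psi(\theta)|\le A_n\{\en+\hat\omega(\theta)\}\{1+T(\theta)\},
\]
where $A_n=O_p(1)$ does not depend on $\theta$, and $\pr\{T(\theta)>x\}\le Ce^{-x^2/C}$ uniformly in $n$ and $\theta$. To see this, note that $\en(\|\hat b\|_n+|\hat c|)\le O_p(1)\{\en+\hat\omega(\theta)\}$. The second term of \eqref{exact} is at most $C|\tilde\xi-\xi_0|+\|(\PP-\PP_1)(\delta Uk_0)\|_1$. This norm and the third term have the required tails at scale $\en$, by Lemma \ref{l:tight} and bounded differences. Lemma \ref{l:odds} covers the fourth term. The remaining terms are bounded using $\|\hat R\|\le\hat\omega(\theta)$, $\hat\eta-\eta_0=O_p(\en)$ and the Lipschitz form of \eqref{lin}.

Given $\kappa>0$, use \eqref{grid} to choose $K$ such that, for large $n$ and with probability at least $1-\kappa$, both $A_n\le K$ and the minimized grid criterion is at most $K\en$. By (C5), $|\theta-\theta_0|\le C|\Psi(\theta)|$ on $\Theta$. On this event, $\check\theta=\theta$ therefore implies
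\[
|\theta-\theta_0|\le C_K\en\{1+T(\theta)\}.
\]
Sum the probabilities of this inequality over grid points with $|\theta-\theta_0|>M\en$. The sum tends to zero as $M\to\infty$, uniformly in $n$. Hence $\check\theta-\theta_0=O_p(\en)$.

The number of grid points within $M\en$ of $\theta_0$ is bounded. So \eqref{grid} also holds at $\check\theta$; this is Le Cam's discretization argument. The matrix $\hat D$ is consistent for $\partial_\theta\Psi(\theta_0)$ by joint continuity. Thus $\hat\theta$ has influence function $-\{\partial_\theta\Psi(\theta_0)\}^{-1}\psi$. By the implicit function theorem this is the efficient influence function, and (b) follows.

\medskip\noindent\textit{Part 3: necessity.}
If \eqref{rep} fails, then $V=\infty$ for some coordinate of $U(\theta_0;\cdot)$. So there are admissible $z$ with $I(z)=1$ and $\dot\tau z$ arbitrarily large. Let $P_n=(\gamma_0+\en z,Q)$. The population estimating function under $P_n$ converges to $\Psi$ in $C^1(\Theta)$, so it has a root for large $n$, and its Lipschitz constant is bounded independently of $z$. By \eqref{shift}, every root satisfies
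\[
|\theta(P_n)-\theta_0|\ge\en\{\dot\tau z-o(1)\}/C .
\]
Choose $z$ so that this exceeds $2K\en$ for large $n$. By \eqref{lan}, the two error probabilities of any test between $P_n$ and the true law have limiting sum at least $2\pr(Z>1/2)>0.6$. This proves (c). \qed

\section{Proofs of Theorem \ref{t:normal} and Corollary \ref{c:box}}\label{a:normal}

\noindent\textit{Part 1: reduction to an average derivative.}
For bounded $v$, let $G_v(\mu)=Ev(\mu+\sigma_0Z)$ with $Z\sim N(0,1)$. This function is entire and determines $v$. Put $H=G_{h_0}>0$ and $\zeta=G_v/H$, so that $\ip{k_0}v=r_0\zeta(W)$.

By assumption, no nonzero linear combination of $X_1$ is a function of $W$. This gives (C4), and it gives $\phi=\phi_0$ in (C3). Then $G_v=H$ on the infinite compact support of $W$, so $v=h_0$. Hence (C3) holds.

Gaussian integration by parts gives
\[
m_{\xi_0,h}=W+\sigma_0^2(1-p_{\xi_0,h})\,G_h'(W)/G_h(W),
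\]
a form of Tweedie's formula \citep{efron}. Differentiating in $h$ and using \eqref{info}, we find
\begin{equation}\label{tweedie}
\dot\tau z=\sigma_0^2\mathcal L(\zeta)+O\{I(z)\},\qquad \mathcal L(\zeta)=E\{(1-\delta)\zeta'(W)\}.
\end{equation}
Also $S(0,v)=(p_0-\delta)\zeta(W)$. Its squared norm is $\|\zeta\|_W^2=E\{p_0(1-p_0)\zeta(W)^2\}$, which is comparable to $E\{\zeta(W)^2\mid\delta=0\}$.

If $v$ ranges over trigonometric polynomials, so does $G_v$. The resulting functions $\zeta$ are dense in $C^1$ on any compact interval. Thus $V<\infty$ exactly when the law $\Pi$ of $W$ given $\delta=0$ satisfies $(\int\zeta'd\Pi)^2\le C\int\zeta^2d\Pi$ for all compactly supported $\zeta\in C^1$. By \citet[Theorem 4.2]{huber}, this inequality holds exactly when $\Pi$ has an absolutely continuous density with finite Fisher information. This proves (a).

\medskip\noindent\textit{Part 2: a polynomial extremal problem.}
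From now on $P$ denotes a polynomial, suprema of functions of $\mu$ are over $[\mu_-,\mu_+]$, and $l=\mu_+-\mu_-$. Define
\[
D_K=\sup\{\mathcal L(P/H):\deg P<K,\ \|P/H\|_W\le1\}.
\]
In both (b) and (c),
\begin{equation}\label{markov}
|\mathcal L(\zeta)|\le C\sup|\zeta|,\qquad \sup|P|\le CK^2\|P/H\|_W\quad(\deg P<K).
\end{equation}
The first bound is integration by parts. For the second, Markov's inequality $\sup|P'|\le2K^2\sup|P|/l$ shows that $|P|\ge\sup|P|/2$ on an interval of length $l/(4K^2)$. The integral of $\lambda_1$ over such an interval is at least $K^{-4}/C$.

\emph{Case (b).} Here
\[
\mathcal L(\zeta)=\lambda_0(\mu_+)\zeta(\mu_+)-\lambda_0(\mu_-)\zeta(\mu_-)-\int_{(\mu_-,\mu_+)}\zeta\,d\lambda_0 .
\]
Let $\mathsf K$ be the reproducing kernel of the polynomials of degree below $K$ in $L^2[\mu_-,\mu_+]$. The Legendre polynomials are bounded by one, have modulus one at the endpoints, and tend to zero at each interior point. So $\mathsf K(\mu,\mu)\le K^2/l$, with equality at $\mu_\pm$, and $\mathsf K(\mu,\mu)=o(K^2)$ in the interior. By dominated convergence, the integral above is $o(K)\|\zeta\|_W$ uniformly over $\zeta=P/H$.

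Let $\mathsf K_\pm=\mathsf K(\mu_\pm,\cdot)$. The Christoffel--Darboux formula gives $\int(\mu-\mu_\pm)^2\mathsf K_\pm^2=O(K)$. So the probability densities $l\,\mathsf K_\pm^2/K^2$ concentrate at $\mu_\pm$. Put $\alpha_\pm=\pm\lambda_0(\mu_\pm)/H(\mu_\pm)$ and $\bar\lambda=\lambda_1/H^2$. The endpoint terms equal $\int P\sum_\pm\alpha_\pm\mathsf K_\pm$. By the Cauchy--Schwarz inequality, their square is at most $\int P^2\bar\lambda$ times
\[
\int\Big(\sum_\pm\alpha_\pm\mathsf K_\pm\Big)^2\Big/\bar\lambda\ \sim\ \frac{K^2}l\sum_\pm\frac{\alpha_\pm^2}{\bar\lambda(\mu_\pm)} .
\]
The polynomial $\sum_\pm\alpha_\pm\mathsf K_\pm/\bar\lambda(\mu_\pm)$ attains this bound asymptotically. Therefore
\begin{equation}\label{Db}
D_K^2\sim\frac{K^2}l\sum_\pm\frac{\lambda_0(\mu_\pm)^2}{\lambda_1(\mu_\pm)} .
\end{equation}

\emph{Case (c).} Here $\mathcal L(\zeta)=-\int\zeta\lambda_0'$. Put $\Sigma=\sum_\pm A_\pm^2/B_\pm$. For $\zeta=P/H$, the region $\dist<K^{-2}$ contributes $O(\|\zeta\|_W)$ by \eqref{markov}. On the remaining region, $\int\lambda_0'^2/\lambda_1\sim2\Sigma\log K$. The Cauchy--Schwarz inequality gives $D_K^2\le\{2+o(1)\}\Sigma\log K$.

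For the reverse bound, fix $\kappa\in(0,1)$, put $u=K^{-2+\kappa}$, and take
\[
\zeta_u(\mu)=\frac{A_+/B_+}{\mu_+-\mu+u}-\frac{A_-/B_-}{\mu-\mu_-+u}.
\]
Both $\mathcal L(\zeta_u)$ and $\|\zeta_u\|_W^2$ are asymptotic to $\Sigma\log(1/u)$. Bernstein's theorem states that a function analytic and bounded by $B$ inside the Bernstein ellipse of parameter $\varrho>1$ is within $2B\varrho^{1-K}/(\varrho-1)$ of a polynomial of degree below $K$. It applies to $H\zeta_u$ with $\varrho-1\asymp\sqrt u$ and $B=O(1/u)$. The error tends to zero, because $K\sqrt u=K^{\kappa/2}$. Using \eqref{markov} and letting $\kappa\to0$, we conclude that
\begin{equation}\label{Dc}
D_K^2\sim2\Sigma\log K .
\end{equation}

\medskip\noindent\textit{Part 3: the effective degree.}
Let $K_\epsilon=2\log(1/\epsilon)/\log\log(1/\epsilon)$ and fix $\kappa\in(0,1)$. Degrees of this order are familiar from Gaussian mixture problems; see \citet{pw}. Let $\mathrm{He}_j(y)=E(y+\mathrm iZ)^j$ be the Hermite polynomials.

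For the upper bound take $K=\lceil(1+\kappa)K_\epsilon\rceil$, $\|z\|\le1$ and $I(z)\le\epsilon$. We have
\[
G_v(\mu)=\sum_jE\{v(\sigma_0Z)\mathrm{He}_j(Z)\}\,(\mu/\sigma_0)^j/j!,
\]
and the expectations are at most $\sqrt{j!}$ in absolute value. The sum $P$ of the terms with $j<K$ therefore satisfies $\sup|G_v-P|\le C^K/\sqrt{K!}=o(\epsilon)$.

Let $\chi_K$ represent $\mathcal L$ on the space of variables $(p_0-\delta)(P/H)(W)$ with $\deg P<K$, so that $\|\chi_K\|_2=D_K$. These spaces are nested. The inner product of $\chi_K$ with a fixed element of their union is eventually constant, and $\chi_K$ is orthogonal to the orthogonal complement of the union. As $D_K\to\infty$, it follows that $\chi_K/D_K\to0$ weakly. Since $|t|\le C\epsilon$,
\[
\mathcal L(\zeta)=E(\chi_KSz)-E\{\chi_KS(t,0)\}+o(\epsilon D_K)\le\{1+o(1)\}\epsilon D_K .
\]

For the lower bound take $K=\lfloor(1-\kappa)K_\epsilon\rfloor$. Let $P$ be extremal for $D_K$, scaled so that $\|P/H\|_W=(1-\kappa)\epsilon$. Write $P(\mu)=\sum_{j<K}c_j(\mu/\sigma_0)^j$. By \eqref{markov} and expansion in Chebyshev polynomials, $|c_j|\le\epsilon C^K$. The polynomial $P^*(y)=\sum_jc_j\mathrm{He}_j(y/\sigma_0)$ satisfies $EP^*(\mu+\sigma_0Z)=P(\mu)$. Set
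\[
v(y)=P^*(y)\,1(|y|\le\sigma_0\sqrt K\log K).
\]
Minkowski's inequality gives $|\mathrm{He}_j(y)|\le(|y|+\sqrt j)^j$. Hence, for small $\epsilon$,
\[
\|v\|_\infty\le\epsilon\exp[\{\tfrac12+o(1)\}K\log K]=\epsilon^{\kappa+o(1)}\le1 .
\]
The Cauchy--Schwarz inequality and the normal tail bound give
\[
\sup|G_v-P|\le\epsilon\exp\{O(K\log K)-K(\log K)^2/5\}=o(\epsilon).
\]
So $I(0,v)\le\epsilon$ and $\mathcal L(G_v/H)\ge\{1-\kappa-o(1)\}\epsilon D_K$.

Combine the two bounds with \eqref{tweedie} and with \eqref{Db} or \eqref{Dc}, and let $\kappa\to0$. The result is $\omega(\epsilon)\sim\sigma_0^2\epsilon D_{\lceil K_\epsilon\rceil}$. This implies \eqref{slow}. Since $K_{\en}\sim\log n/\log\log n$, it also gives the formulas in (b) and (c). \qed

\medskip\noindent\textit{Proof of Corollary \ref{c:box}.}
The normal linear model satisfies (C2) on compact parameter sets with $\sigma^2>0$. A nonzero slope on $X_2$ makes the support of $W$ an interval. It also makes $E\{\var(X_1\mid W)\}$ nonsingular, because $X_1$ varies over a set with nonempty interior on each interior level set of $W$.

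Each $\lambda_i$ is the integral of a smooth positive function over a slice of the box. Near an endpoint it equals $\dist^{j-1}$ times a smooth positive function. It is continuous and positive in the interior, smooth there if $j=1$, and Lipschitz on $\RR$ if $j\ge2$. So part (b) of Theorem \ref{t:normal} applies for $j=1$ and part (c) for $j=2$. For $j\ge3$, the function $\lambda_0'^2/\lambda_0=O(\dist^{j-3})$ is integrable, and part (a) applies.

Now let $j\le2$. Let $\mathcal H$ consist of the $h$ that have bounded derivatives of all orders and satisfy $0<\inf h\le\sup h<1$. It is an open subset of the Fr\'echet space $C_b^\infty(\RR)$, and so is a Baire space. Suppose that $T_n$ is root-$n$ consistent at every $h\in\mathcal H$. Then $\mathcal H$ is the union over integers $K$ of
\[
\mathcal H_K=\big\{h\in\mathcal H:\pr_h\{\sqrt n\,|T_n-\tau(h)|>K\}\le0.1\text{ for all }n\ge K\big\}.
\]
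These sets are closed, because $\tau(h)$ is continuous and the law of the sample is continuous in total variation. So some $\mathcal H_K$ has an interior point $h_0$.

At $h_0$ we have $V=\infty$. By Part 1, there is a trigonometric polynomial $v$ with $I(0,v)=1$ and $\dot\tau(0,v)>3K$. For large $n$, both $h_0$ and $h_0+\en v$ belong to $\mathcal H_K$, and their means differ by more than $2K\en$. Then $T_n$ yields a test between them whose error probabilities sum to at most $0.2$. This contradicts the bound $0.6$ in Part 3 of Appendix \ref{a:root}. \qed

\end{document}
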